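# Exact Equal Opportunity in Ranking without Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking decides which candidates a human reviewer gets to see. A uniform lottery gives the relevant candidates of every group the same chance of being seen, but it wastes the reviewer's time. Equal-Opportunity Ranking (EOR) is far more effective, but its guarantee is approximate and relies on a calibrated relevance model. We show that the lottery's guarantee can be kept in full. Our policy reviews a short random pilot and then commits to a ranking. At every cutoff, and for every assignment of true relevances, all groups have exactly the same expected recall.

With $n$ candidates in $G$ disjoint groups, each containing at least $R$ relevant candidates, this recall is within $O\big((n\log G/(GR^2))^{1/3}\big)$ of an EOR oracle that knows the truth, at all cutoffs simultaneously. Up to a factor of $(\log G)^{1/3}$, no adaptive policy does better for its worst-off group, whether or not it is fair. Without adaptivity, the guarantee forces the recall of the lottery. For overlapping groups, we give a reduction that turns any approximately fair ranking procedure into an exactly fair one.

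## 1 Introduction

When only some candidates can be reviewed, the order of review determines who has a chance of being selected. Rastogi and Joachims [14] argue that the right standard for this order is a lottery: every prefix should contain the same expected fraction of each group's relevant candidates. They ask how effective a ranking can be while keeping this property. Their EOR algorithm keeps it approximately, with relevance measured by a model that is assumed to be calibrated within each group.

The lottery needs no such assumption, and the difference matters. To equalize fractions, EOR must know how many relevant candidates each group has in total. This total includes the bottom of the ranking, which nobody reviews. It is hardest to estimate for the groups with the least data, which are the groups EOR is meant to protect.

We therefore ask for the lottery's guarantee as it stands: exact, at every cutoff, and for every possible truth. Our one additional resource is already present in the setting of [14], namely that reviewing a candidate reveals whether that candidate is relevant.

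Our contributions are as follows.

- **Exact fairness without a model assumption.** We give a ranking policy that equalizes expected recall exactly and adapts only once (Theorem 5.2). It uses only an ordering of each group, and its fairness does not depend on the quality of that ordering. A policy that never adapts can meet this requirement only with the lottery's recall (Proposition 4.2).
- **The optimal cost.** The same policy approaches the best EOR ranking for the true labels at every cutoff. A lower bound for all adaptive policies matches its rate up to $(\log G)^{1/3}$ (Theorem 5.3). For a fixed number of groups, exact fairness thus costs only a constant factor in minimax loss.
- **Overlapping groups.** Any procedure that is approximately fair on the instance at hand can be made exactly fair on all instances, at a small loss (Theorem 6.1). The groups may overlap arbitrarily, and their intersections need not be well populated.

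These results remove two of the three assumptions that [14] leaves for future work: calibration and a single protected attribute. We retain the third, that reviewers judge relevance correctly. As with a lottery, exactness refers to an expectation over the policy's own randomness. For disjoint groups we also bound the unfairness of the ranking that is actually drawn.

## 2 Related Works

*Fairness in Rankings under Uncertainty*: EOR [14] carries equality of opportunity [8] over to prefixes of a ranking. Singh et al. [16] define fairness relative to a posterior over merits, and Devic et al. [4] derive multigroup guarantees from multiaccurate or multicalibrated predictors. All of these guarantees depend on the model. Nandy et al. [13] equalize opportunity by transforming scores through each group's score distribution among relevant items. Our scores are a sample version of that transform. Drawing a ranking from a doubly stochastic matrix is standard [15].

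*Distribution-Free Guarantees*: Wang et al. [19] construct shortlists with enough qualified candidates from each group, with high probability. FaiREE [11] bounds the unfairness of a classifier from finite samples. Bechavod et al. [2] study equal opportunity when only accepted candidates reveal their labels, and obtain a trade-off between regret and a positive fairness slack. Their constraint holds with high probability given the data, whereas ours has no slack and averages over the data.

*Conformal Prediction*: The rank of a test point among exchangeable calibration points is uniform. This gives exact coverage within disjoint groups [18]. Gibbs et al. [7] treat overlapping groups by refitting a regression with the test point included; see also [1]. Related sampling arguments certify recall in document review [3, 10]. We borrow both the rank argument and the refitting argument.

These methods fix a coverage level and let the size of the selected set vary. A ranking must select exactly $k$ candidates for every $k$, so its coverage level has to depend on the data. Moreover, our calibration points belong to the pool and use up review positions. Both effects bias the conformal argument. To our knowledge, no earlier ranking policy removes these biases while improving on the lottery.

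## 3 Un-fairness due to Miscalibration in Rankings

There are $n$ candidates with fixed, unknown relevances $r\in\{0,1\}^n$. Until Section 6, they are partitioned into $G\ge2$ nonempty groups, and each group comes with a *list*, such as its ordering by predicted relevance. We assume nothing about the lists.

A *policy* produces a ranking $\sigma$ one position at a time. It may use randomness and the relevances of the candidates already ranked. It is *static* if it does not use those relevances. Write $\sigma_k$ for the top $k$ candidates and $R_g=\sum_{i\in g}r_i$. For $R_g>0$, the recall of group $g$ is
$$\mathrm{rec}_g(k)=\frac1{R_g}\sum_{i\in g\cap\sigma_k}r_i .$$
The group cost of [14], evaluated on the true labels, is $1-\mathbb E\,\mathrm{rec}_g(k)$.

### 3.1 Illustrative Example

Take two groups of equal size. In each, the model correctly identifies one tenth of the candidates as certainly relevant and gives probability $0.01$ to the rest. Suppose that this last figure is right for group A, but that the true rate in group B is $0.1$.

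EOR regards the groups as identical and alternates between them. Once both top tenths have been reviewed, group A has recall $92\%$ and group B has recall $53\%$. Every review so far has agreed with the model, so nothing reveals the gap.

Re-estimating the group totals from a random sample would reduce the gap. It would leave a bias, however, and a bias accumulates when the procedure is used repeatedly.

## 4 Exact Equality of Opportunity in Ranking

**Definition 4.1 (Exactly Fair Policy).** A policy is *exactly fair* if, for every $r\in\{0,1\}^n$ and every $k$, the value $\mathbb E\,\mathrm{rec}_g(k)$ is the same for all groups with $R_g>0$.

This is Axiom 1 of [14], required of the true relevances. The lottery satisfies it. If an exactly fair policy is used on a sequence of pools, even adversarially chosen ones, the cumulative recall gap between two groups is a martingale.

**Proposition 4.2 (Static Policies).** Under a static, exactly fair policy, $\mathbb P(i\in\sigma_k)=k/n$ for all $i$ and $k$.

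*Proof.* Take $i$ and $j$ from different groups, and let them be the only relevant candidates. Fairness gives $\mathbb P(i\in\sigma_k)=\mathbb P(j\in\sigma_k)$. For a static policy these probabilities do not depend on $r$. Hence all $n$ of them are equal, and they sum to $k$. ∎

We measure effectiveness against an oracle that knows $r$ and, like EOR, merges the lists. Let $F_g(i)$ be the fraction of the relevant members of $g$ that are at or above $i$ in its list. Define
$$\mathrm{OPT}_k=\max_{k_1+\dots+k_G\le k}\ \min_g\ \frac{\text{number of relevant candidates among the first }k_g\text{ of list }g}{R_g}.$$
No merge of the lists gives its worst-off group more than $\mathrm{OPT}_k$. This includes EOR run on any probabilities consistent with the lists. A merge whose group recalls differ by at most $\delta$ has overall recall at most $\mathrm{OPT}_k+\delta$.

## 5 Computing Exactly Fair Rankings

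We first describe where each candidate should go, ignoring collisions and the cost of sampling. We then show how to realize such a description as a ranking without disturbing its fairness.

### 5.1 From Placement Rules to Rankings

Fix a pilot size $1\le M\le n/4$, and put $\varepsilon=M/n$ and $N=n-M$. A *sample* $z$ is a sequence of $M$ distinct candidates, each with a label in $\{0,1\}$. Let $Z$ be a uniformly random sample carrying its true labels. For $i\notin z$, let $z^{j\leftarrow i}$ be $z$ with its $j$th entry replaced by candidate $i$ with label 1.

A *placement rule* assigns to each candidate $i$ and each sample $z$ a probability density $A(\cdot\mid i,z)$ on $(0,1)$, read as a relative position. The rule is *fair* if, for every $r$, the density
$$\frac1{R_g}\sum_{i\in g}r_i\,\mathbb E\,A(\cdot\mid i,Z)$$
is the same for all groups with $R_g>0$. For $i\notin z$, set
$$\tilde A(x\mid i,z)=(1-\varepsilon)A(x\mid i,z)+\frac{\varepsilon}{M}\sum_{j=1}^M A(x\mid i,z^{j\leftarrow i}).$$
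The rule has *load* $\Lambda\ge1$ if $\frac1n\sum_{i\notin z}\tilde A(x\mid i,z)\le\Lambda$ for every $z$ and almost every $x$.

A rule may depend on an independent random seed. Fairness is then averaged over the seed, and the load bound must hold for every seed.

Put $\theta=(1-2\varepsilon)(1-\varepsilon)/\Lambda$ and $\rho=\varepsilon/(1-\varepsilon)$. For $k\in[N]$, define
$$a(i,k\mid z)=\int_{(k-1)/N}^{k/N}\tilde A(x\mid i,z)\,dx,\qquad \beta(k\mid z)=1-\theta\sum_{i\notin z}a(i,k\mid z).$$
Thus $\beta$ is the capacity left vacant at each position when every candidate follows the rule with probability $\theta$.

> **Algorithm 1: Pilot and Complete**
>
> 1. Review $M$ uniformly random candidates, obtaining a sample $z$.
> 2. Draw $T\ge0$ with $\mathbb P(T=t)=(1-\rho)\rho^t$.
> 3. For each $i\notin z$, start from $z^{j\leftarrow i}$ with $j$ uniform. Then, $T$ times, replace a uniform entry by a uniform candidate outside the current sample, with label 1. Call the result $z_i$, and set $V_i(k)=(-1)^T\beta(k\mid z_i)/(1-2\varepsilon)$.
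> 4. With $\bar V=\frac1N\sum_{i\notin z}V_i$, set
> $$P(i,k)=\theta\,a(i,k\mid z)+\frac1N\Big[\beta(k\mid z)+\varepsilon\big(V_i(k)-\bar V(k)\big)\Big].$$
> 5. Use a Birkhoff–von Neumann decomposition of $P$ to rank the remaining candidates, so that $i$ takes position $M+k$ with probability $P(i,k)$.

The labels inserted in Step 3 are hypothetical, so this step uses no reviews.

**Theorem 5.1 (Completion).** For any family of groups and any fair rule with load $\Lambda$, Algorithm 1 is an exactly fair policy. The matrix $P$ is always doubly stochastic and satisfies $P(i,k)\ge\theta\,a(i,k\mid z)$. Moreover, every relevant candidate $i$ takes position $M+k$ with probability at least
$$(1-\varepsilon)\,\theta\ \mathbb E\int_{(k-1)/N}^{k/N}A(x\mid i,Z)\,dx. \tag{1}$$

*Proof Sketch:* A candidate outside the pilot sees a sample conditioned on its own absence, and $\tilde A$ undoes this conditioning. The vacancies must be filled by a distribution that is corrected in the same way. Finding that distribution means inverting an operator on functions of the sample. Steps 2 and 3 do so by a randomly truncated series, as in the von Neumann–Ulam method [6]. The full proof is in Appendix B.1. ∎

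### 5.2 A Fair Rule with Small Load

For a sample $z$, let $m_g(z)$ be the number of entries from group $g$ with label 1, and let $\mu(z)=\min_g m_g(z)$. For $i\in g$, let $\hat F_g(i)$ be the fraction of those entries that are at or above $i$ in the list. Define the *score* $s_i(z)=\mu(z)\hat F_g(i)$, with all scores zero if $\mu(z)=0$.

Fix an integer $W\ge1$. Give candidate $l$ the window $[s_l(z)-9,\ s_l(z)+W+9]$, and let
$$H_z(y)=\frac1{n(W+18)}\sum_{l=1}^n \text{length of the part of }l\text{'s window that lies below }y .$$
The rule places a candidate $i\in g$ as follows.

1. If $i\notin z$ and $m_g(z)\ge1$, form $U$ from $z$ by replacing a uniformly chosen entry of $g$ with label 1 by candidate $i$ with label 1. Otherwise let $U=z$.
2. Draw independent $\zeta,\xi$ uniform on $[0,1]$, and set $Y=s_i(U)-\zeta\mu(U)/m_g(U)+W\xi$. The middle term is omitted if $\mu(U)=0$.
3. Output the relative position $H_U(Y)$.

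**Theorem 5.2 (Exact Fairness and Cost Guarantee).** There is an absolute constant $C$ with the following property. Let $1\le R\le n/G$ and
$$\Delta=\left(\frac{n\log(3G)}{G R^2}\right)^{1/3}.$$
There is a policy that adapts once, runs in expected polynomial time, and satisfies:

1. It is exactly fair.
2. If $\min_g R_g\ge R$, then $\mathbb E\max_k\big(\mathrm{OPT}_k-\mathrm{rec}_g(k)\big)\le C\Delta$ for every group $g$.
3. If $\min_g R_g\ge R$, then $\mathbb E\max_k|\mathrm{rec}_g(k)-\mathrm{rec}_h(k)|\le C\Delta$ for all groups $g,h$.

*Proof Sketch:* We use the rule above with $M=G\lceil R\Delta\rceil$ and $W=\lceil1/\Delta\rceil$. The swap makes a random relevant candidate exchangeable with the relevant sample members of its group, so its position has the same law in every group. One changed entry moves every score by at most 2. The margins of the windows absorb this movement, which gives load $1+18/W$. The remaining loss is the sampling error in $\hat F_g$. The full proof is in Appendix B.2. ∎

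The parameter $R$ is only a guess, and a wrong guess cannot harm fairness. Parts 2 and 3 also cover a reviewer who decides when to stop after seeing the results. Groups with few members can be left out of the definition of $R$ at a small price (Appendix B.3).

**Theorem 5.3 (Lower Bound).** There are absolute constants $c,R_0>0$ with the following property. Let $R\ge R_0$ be an integer, and let all $G\ge2$ groups have size $n/G\ge20R$. For every policy, fair or not, there are an $r$ with $\min_gR_g\ge R$ and a cutoff $k$ such that
$$\min_g\mathbb E\,\mathrm{rec}_g(k)\le \mathrm{OPT}_k-c\min\Big\{1,\Big(\frac{n}{GR^2}\Big)^{1/3}\Big\}.$$

*Proof Sketch:* Each group has one of two relevant totals, and the difference is hidden at the bottom of its list. Approaching the oracle requires telling the two apart. Doing so takes too many unproductive reviews. The full proof is in Appendix B.4. ∎

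For fixed $G$, the minimax loss is therefore $\Theta(\min\{1,(n/R^2)^{1/3}\})$ in this range. It vanishes precisely when $R/\sqrt n\to\infty$.

## 6 Extension to Overlapping Groups

Now let the groups be arbitrary subsets, one of which is the whole pool. Let $\mathcal F$ be the span of their indicator functions, and let $d=\dim\mathcal F$. The role of $\min_g R_g$ is played by
$$R^*=\min\Big\{\sum_i r_if(i)^2:\ f\in\mathcal F,\ \max_i|f(i)|=1\Big\}.$$
When $R^*>0$, let $f_k\in\mathcal F$ be the least-squares fit, over the relevant candidates, of the indicator of $\sigma_k$. Define the unfairness of a ranking by
$$\delta(\sigma)=\max_k\Big(\max_i f_k(i)-\min_i f_k(i)\Big).$$
For a partition, $R^*=\min_gR_g$ and $f_k(i)$ is the recall of the group of $i$. In that case $\delta$ is the multi-group criterion of [14], evaluated on the true labels.

**Theorem 6.1 (From Approximate to Exact Fairness).** There are absolute constants $\eta_0,C>0$ with the following property. Let $0<\eta\le\eta_0$. Let $\mathcal A$ be any procedure that maps $\lceil\eta n/3\rceil$ labelled candidates to a ranking, and let $\hat\sigma$ be its output on independent uniform draws from the pool.

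There is an exactly fair policy that adapts once and has the following guarantee. Whenever $R^*\ge Cd\eta^{-3}\log(d/\eta)$, for all $k$ and all nonempty groups $g$,
$$\mathbb E\,\mathrm{rec}_g(k^+)\ \ge\ \mathbb E\big[\mathrm{rec}^{\hat\sigma}_g(k)\,\mathbf 1\{\delta(\hat\sigma)\le\eta\}\big]-C\sqrt\eta,$$
where $k^+=\min\{n,k+\lfloor3\sqrt\eta\,n\rfloor\}$. The policy runs in expected polynomial time, counting each call to $\mathcal A$ as one step.

*Proof Sketch:* We cut $\hat\sigma$ into blocks and regress block membership on the group indicators, using a second sample together with the candidate being placed. The residual has mean zero in every group, as in [7]. A gradual version of a stability test [5] switches to the lottery when subtracting the fit could produce negative probabilities. This gives a fair rule of load $1+O(\sqrt\eta)$, and Theorem 5.1 applies. The full proof is in Appendix C.1. ∎

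**Corollary 6.2 (Competing with a Class).** Let $0<\eta\le\eta_0$, let $\mathcal H$ be a finite set of rankings, and let $(c_k)$ be a probability distribution on cutoffs. Write $\mathrm{rec}$ for the recall of the whole pool. There is an exactly fair policy such that, whenever $R^*\ge Cd\eta^{-3}\log(n|\mathcal H|/\eta)$,
$$\sum_kc_k\,\mathbb E\,\mathrm{rec}(k^+)\ge\sum_kc_k\,\mathrm{rec}^{\sigma}(k)-C\sqrt\eta$$
for every $\sigma\in\mathcal H$ with $\delta(\sigma)\le\eta/8$.

For example, take $d-1$ binary attributes that are balanced and pairwise independent among the relevant candidates. Then $R^*=\sum_ir_i/d$. So $\tilde O(d^2/\eta^3)$ relevant candidates suffice, although there may be $2^{d-1}$ intersections.

## 7 Conclusion

The fairness of a lottery is compatible with nearly the effectiveness of an oracle, provided the ranking can react once to its first reviews. For disjoint groups we determined the cost up to a factor of $(\log G)^{1/3}$. For overlapping groups we proved exactness and a vanishing cost, but we do not claim that the rate is optimal. The results are theoretical, and we have not optimized the constants. Fallible reviewers and graded relevance remain open.

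## 8 Ethical Considerations

Our guarantee concerns relevance as the reviewers judge it, so it does not correct their biases. It also equalizes group averages only. A poor list can still disadvantage individuals within a group, and it lowers the common recall of all groups. Finally, the pilot gives review time to candidates with low scores. An institution using the method should explain this choice to those affected.

## A Notation Summary

| Symbol | Meaning |
|---|---|
| $R_g$, $\mathrm{rec}_g(k)$ | number of relevant members of $g$, and recall of $g$ at cutoff $k$ |
| $M$, $N$, $\varepsilon$ | pilot size, $n-M$, and $M/n$ |
| $z$, $Z$ | any labelled sample, and a uniform sample with true labels |
| $A$, $\Lambda$, $\theta$ | placement rule, its load, and its weight in Algorithm 1 |
| $s_i(z)$, $W$, $H_z$ | score, noise width, and map from scores to relative positions |

## B Proofs

### B.1 Proof of Theorem 5.1

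Fix the seed, if there is one.

**The matrix is doubly stochastic.** The load bound gives $\sum_{i\notin z}a(i,k\mid z)\le n\Lambda/N=\Lambda/(1-\varepsilon)$. Also, each row of $a$ sums to 1. Hence, for every sample $z$,
$$2\varepsilon\le\beta(k\mid z)\le1,\qquad\sum_k\beta(k\mid z)=N(1-\theta).$$
All the $V_i(k)$ have the same sign and have absolute value at most $1/(1-2\varepsilon)\le2$. So $|V_i(k)-\bar V(k)|\le2$, and the bracket in Step 4 is nonnegative. This proves $P\ge\theta a$.

Column $k$ of $P$ sums to $\theta\sum_ia(i,k\mid z)+\beta(k\mid z)=1$. The sum $\sum_kV_i(k)$ does not depend on $i$, so each row sums to $\theta+(1-\theta)=1$.

**The mean of the matrix.** For a function $f$ on samples, define
$$Q_if(z)=\frac1M\sum_jf(z^{j\leftarrow i}),\qquad Qf(z)=\frac1N\sum_{i\notin z}Q_if(z).$$
Then $Q$ is the transition operator of the walk in Step 3. Since $\rho\le1/3$, the series
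$$u(k\mid\cdot)=\frac1{1-\varepsilon}\sum_{t\ge0}(-\rho)^tQ^t\beta(k\mid\cdot)$$
converges, and it solves $(1-\varepsilon)u+\varepsilon Qu=\beta$.

Since $(1-\rho)/(1-2\varepsilon)=1/(1-\varepsilon)$, we have $\mathbb E[V_i\mid z]=Q_iu$ and $\mathbb E[\bar V\mid z]=Qu$. Therefore
$$\mathbb E[P(i,k)\mid z]=\theta\,a(i,k\mid z)+\frac1N\big[(1-\varepsilon)u(k\mid z)+\varepsilon Q_iu(k\mid z)\big]. \tag{2}$$

**Fairness.** Let $r_i=1$, and condition on $i\notin Z$. Then $Z$ is uniform among the samples that avoid $i$. For uniform $j$, the sample $Z^{j\leftarrow i}$ is uniform among those that contain $i$, and its labels are true. An unconditioned sample contains $i$ with probability $\varepsilon$. So for every $f$,
$$\mathbb E\big[\mathbf 1\{i\notin Z\}\big((1-\varepsilon)f(Z)+\varepsilon Q_if(Z)\big)\big]=(1-\varepsilon)\,\mathbb Ef(Z). \tag{3}$$
Apply (3) to both terms of (2). Candidate $i$ takes position $M+k$ with probability
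$$(1-\varepsilon)\Big[\theta\,\mathbb E\int_{(k-1)/N}^{k/N}A(x\mid i,Z)\,dx+\frac1N\mathbb E\,u(k\mid Z)\Big].$$
Now average over the seed and over the relevant members of a group. The first term does not depend on the group, because the rule is fair. The second does not depend on the candidate at all. Each of the first $M$ positions holds $i$ with probability $1/n$. Summing over positions proves exact fairness.

Finally, (1) follows from $P\ge\theta a$ and (3). ∎

### B.2 Proof of Theorem 5.2

If $\Delta>1/8$, use the lottery and take $C\ge8$. Otherwise, run Algorithm 1 with the rule of Section 5.2, $M=G\lceil R\Delta\rceil$ and $W=\lceil1/\Delta\rceil$. Since $n\ge GR$, we have $R\Delta\ge1$. Thus
$$\varepsilon\le\frac M{GR}\le2\Delta\le\frac14,\qquad \varepsilon R\ge\frac{\log(3G)}{\Delta^2}. \tag{4}$$
By Lemmas B.1 and B.2 below, the rule is fair and has load $1+18/W$. Theorem 5.1 then gives Part 1, with $1-\theta\le3\varepsilon+18/W\le24\Delta$.

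Each $a(i,k\mid z)$ is a mixture, over at most $2M$ samples $U$, of probabilities that $Y$ lies in an explicit interval. Also $\mathbb ET\le1/2$. So the expected running time is polynomial.

Now assume $\min_gR_g\ge R$. Write $\mu$, $s_i$ and $H$ for the quantities computed from the pilot.

**Sampling error.** Each $m_g$ is hypergeometric with mean at least $\varepsilon R$. The Chernoff bound holds without replacement [9], so by (4),
$$\mathbb P(\mu<\varepsilon R/2)\le Ge^{-\varepsilon R/8}=O(\Delta).$$
This event contributes $O(\Delta)$ to Parts 2 and 3. From now on, assume $\mu\ge\varepsilon R/2$.

Let $D=\max_g\max_{i\in g}|\hat F_g(i)-F_g(i)|$. Given the counts $m_g$, the relevant pilot members of each group form a uniform subset of its relevant members. Lemma B.3 gives $\mathbb Ee^{\mu D^2}\le3G$ given the counts. By Jensen's inequality and (4), the conditional mean of $D$ is at most $\sqrt2\Delta$. Also $(W+14)/\mu\le6\Delta$.

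**Candidates on schedule.** Call a candidate $i$ outside the pilot *on schedule* if its position is $M+\lceil Nx\rceil$ for some
$$x\in[H(s_i-5),\ H(s_i+W+4)].$$
By Lemma B.2 and $P\ge\theta a$, this has probability at least $\theta$ given the pilot. Let $o_g$ be the fraction of relevant members of $g$ that are in the pilot or off schedule. Then $\mathbb Eo_g\le\varepsilon+1-\theta=O(\Delta)$.

**Part 2.** Fix $0\le k\le N$ and put $t=\mathrm{OPT}_k$. Take list prefixes of total length at most $k$ that attain $t$. Every candidate $l\in g$ outside these prefixes has $F_g(l)\ge t$, and hence $s_l\ge\mu(t-D)$.

So at most $k$ windows begin below $y=\mu(t-D)-9$, and $H(y)\le k/n$. A candidate on schedule with $s_i+W+4\le y$ is therefore in the top $M+k$. This inequality holds whenever $F_g(i)\le t-2D-(W+13)/\mu$.

On the relevant members of $g$, the function $F_g$ takes the values $1/R_g,2/R_g,\dots,1$, and $R_g\ge\mu$. Hence, simultaneously for all $k\le N$,
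$$\mathrm{rec}_g(M+k)\ge\mathrm{OPT}_k-2D-\frac{W+14}\mu-o_g. \tag{5}$$

It remains to account for the delay $M$. If $\mathrm{OPT}_k\le2\Delta$, the loss at $k$ is at most $2\Delta$. Otherwise, each prefix attaining $\mathrm{OPT}_k$ has more than $2R\Delta\ge M/G$ members. Removing $M/G$ members from each prefix gives $\mathrm{OPT}_{k-M}\ge\mathrm{OPT}_k-2\Delta$. Together with (5), this proves Part 2.

**Part 3.** At cutoffs up to $M$ we have $\mathrm{rec}_g\le o_g$. At cutoff $n$ all recalls equal 1. For $0<k<N$, put $y=H^{-1}(k/N)$, which is well defined by Lemma B.2.

A candidate on schedule is in the top $M+k$ if $s_i\le y-W-4$, and is outside it if $s_i>y+5$. Counting relevant members as above gives
$$\big|\mathrm{rec}_g(M+k)-\mathrm{clip}(y/\mu)\big|\le D+\frac{W+5}\mu+o_g,$$
where $\mathrm{clip}$ truncates to $[0,1]$. The value $\mathrm{clip}(y/\mu)$ is common to all groups, and the right side does not depend on $k$. The triangle inequality proves Part 3. ∎

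**Lemma B.1.** The rule of Section 5.2 is fair.

*Proof.* Fix $r$, and let $S\ne\emptyset$ be the set of relevant members of $g$. Apply the rule to a uniform $I\in S$ that is independent of $Z$. The rule ignores the order of a sample, so we treat samples as sets.

Condition on $Z\setminus S$. This also fixes $m=|Z\cap S|$, and the swap changes neither. If $m=0$, then $U=Z$. If $m\ge1$, the law of $(I,U\cap S)$ is invariant under permutations of $S$. It is supported on pairs consisting of an $m$-subset and one of its members, and these pairs form a single orbit. So it is uniform on them.

Consequently $U$ has the law of $Z$. Moreover, given $U$ with $m\ge1$, the candidate $I$ is uniform in $U\cap S$.

If $\mu(U)\ge1$, it follows that $s_I(U)$ is uniform on $\{j\mu(U)/m:1\le j\le m\}$. Subtracting $\zeta\mu(U)/m$ makes it uniform on $[0,\mu(U)]$. If $\mu(U)=0$, then $Y=W\xi$. In both cases the output has the law of
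$$H_Z\big(\mu(Z)V+W\xi\big),$$
where $V$ is an independent uniform variable on $[0,1]$. This law does not depend on $g$. ∎

**Lemma B.2.** The function $H_z$ is continuous, and it is strictly increasing wherever its value is in $(0,1)$. For $i\notin z$, the density $\tilde A(\cdot\mid i,z)$ is supported on $[H_z(s_i(z)-5),H_z(s_i(z)+W+4)]$. The rule has load $1+18/W$.

*Proof.* Along each list, consecutive scores differ by at most 1, and the last score is $\mu(z)$. So the union of the windows is an interval, which gives the first claim.

Let $U$ differ from $z$ in at most one entry. We claim that
$$|s_l(U)-s_l(z)|\le2\quad\text{for all }l. \tag{6}$$
The value $\mu$ changes by at most 1. If either value of $\mu$ is zero, all the scores lie in $[0,1]$. Otherwise, each $\hat F_g(l)$ changes by at most $1/\max\{m_g(z),m_g(U)\}\le1/\mu(z)$. This proves (6), and hence
$$H_z(y-2)\le H_U(y)\le H_z(y+2)\quad\text{for all }y. \tag{7}$$

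For $i\notin z$, the density $\tilde A(\cdot\mid i,z)$ is a mixture of laws of $H_U(Y)$. In each component, $U$ differs from $z$ in at most one entry, and $Y$ is uniform on an interval of length $W$ inside $[s_i(U)-1,s_i(U)+W]$. Here we use that no further swap occurs for the input $z^{j\leftarrow i}$. The support claim follows from (6) and (7).

For the load, fix $x\in(0,1)$. Put $y=H_z^{-1}(x)$ and
$$L=\{l:\ -5\le y-s_l(z)\le W+4\}.$$
Consider one component, and put $y'=H_U^{-1}(x)$. By (7), $|y-y'|\le2$. For almost every $x$, the density of the component at $x$ is either zero or
$$\frac{n(W+18)}{W\cdot\#\{l:\ y'\text{ lies in the window of }l\text{ under }U\}}.$$
It is nonzero only if $-1\le y'-s_i(U)\le W$, which implies $i\in L$. Conversely, every $l\in L$ satisfies $-9\le y'-s_l(U)\le W+8$, so the count in the denominator is at least $|L|$.

Thus $\tilde A(x\mid i,z)$ vanishes for $i\notin L$ and is at most $n(1+18/W)/|L|$ for $i\in L$. Summing over $i$ proves the load bound. ∎

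**Lemma B.3.** Take a uniform $m$-subset of a finite ordered set, with $m\ge1$. Let $D$ be the maximum distance between the empirical distribution functions of the subset and of the whole set. Then $\mathbb Ee^{mD^2}\le3$ and $\mathbb ED\le2/\sqrt m$.

*Proof.* For $m$ independent draws, $\mathbb P(D>x)\le2e^{-2mx^2}$ by [12]. Integrating gives $\mathbb Ee^{mD^2}\le3$ in that case.

To transfer the bound, we use Hoeffding's coupling [9]. Generate the independent draws by first choosing their pattern of repetitions and then filling in the distinct values from the subset, in random order. Given the subset, the mean empirical measure of the draws is the empirical measure of the subset. Since $e^{mD^2}$ is convex in that measure, Jensen's inequality transfers the bound. A second application of Jensen's inequality gives $\mathbb ED\le\sqrt{(\log3)/m}$. ∎

### B.3 Groups with Few Members

Designate some groups, with $n_0$ members in total, as small. Let $G$, $R$, $\mu$ and $\mathrm{OPT}$ refer only to the other groups.

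In $H_z$, give each member of a small group $M$ windows of weight $1/M$, with scores $j\mu(z)/M$ for $j\in[M]$. Place such a member by setting $U=z$, choosing $j$ uniformly, and taking $Y=(j-\zeta)\mu(z)/M+W\xi$.

Its output has the common law found in Lemma B.1, so the rule remains fair. These scores satisfy (6), and $\mu\le M$, so the load argument of Lemma B.2 holds with weighted counts. In Part 2, the bound $H(y)\le k/n$ becomes $H(y)\le(k+n_0)/n$.

The policy is therefore exactly fair to all groups, including those with a single relevant member. Their common expected recall at cutoff $\min\{n,k+n_0\}$ is at least $\mathrm{OPT}_k-C\Delta$.

### B.4 Proof of Theorem 5.3

Put $\bar n=n/G$ and $a=\lfloor\min\{R/4,(R\bar n)^{1/3}/8\}\rfloor$.

**The instances.** Each list has three segments.

- The *head* consists of $R$ relevant candidates.
- The *middle* consists of $3a$ candidates, of which $a$ are relevant.
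- The *tail* consists of the rest. It contains $R-a$ relevant candidates if the group is *low*, and $R+a$ if the group is *high*.

Within each middle and tail, the relevant candidates are placed uniformly and independently. Pair up the groups, and use an independent fair coin in each pair to choose which group is high and which is low. An unpaired group is low.

A low group reaches recall $1/2$ with its head, and a high group with its head and middle. Let $k=GR+3a\lfloor G/2\rfloor$ be the total length of these prefixes. Then $\mathrm{OPT}_k\ge1/2$. Suppose that some policy has $\mathbb E\,\mathrm{rec}_g(k)\ge1/2-L$ for all these instances and all groups, where $L\ge0$. We bound $L$ from below.

Whichever candidates the policy selects in a segment, their labels appear as successive entries of a uniformly random arrangement. We may therefore draw these arrangements in advance.

**The policy must follow the oracle.** Let $h_g$, $q_g$ and $\ell_g$ count the reviews among the first $k$ that fall in the head, middle and tail of $g$. Let $x_g$ count the relevant candidates they find.

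The fraction of relevant candidates in a tail is at most $1/8$. Applying Lemma B.3 to the positions of the ones in the two arrangements gives
$$x_g\le h_g+q_g/3+\ell_g/8+\nu_g,\qquad \mathbb E\nu_g\le2\sqrt a+2\sqrt{R+a}\le4\sqrt R,$$
where $\nu_g\ge0$ is the sum of the two maximum deviations.

Define $(\lambda_g,q_g^*)=(2,0)$ for a low group and $(4,3a)$ for a high group. Using $h_g\le R$ and $0\le q_g\le3a$, in both cases we obtain
$$(h_g+q_g+\ell_g)-\lambda_gx_g\ \ge\ (R+q_g^*)-\lambda_g\frac{R_g}2+\frac{|q_g-q_g^*|}3+\frac{\ell_g}2-4\nu_g .$$
Sum over groups and take expectations. The first terms on the two sides both sum to $k$. Since $R_g\le5R/2$,
$$\sum_g\mathbb E\Big[\frac{|q_g-q_g^*|}3+\frac{\ell_g}2\Big]\le G\big(10RL+16\sqrt R\big).$$
As $G/\lfloor G/2\rfloor\le3$, some pair $(g,h)$ contributes at most $B=3(10RL+16\sqrt R)$ to this sum.

**Following the oracle reveals the coin.** Guess the coin of this pair as follows. Run the policy, and abort if $\ell_g+\ell_h$ would exceed $a$. Otherwise, guess that $g$ is high exactly when $q_g>3a/2$. By Markov's inequality, the probability of aborting or guessing wrongly is at most $2B/a+2B/a=4B/a$.

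This test learns about the coin only through the first $a$ entries of each of the two tail arrangements. Consider one such entry, with $n'\ge\bar n/2$ entries remaining. Its conditional probabilities $p,p'$ of being relevant under the two hypotheses differ by $2a/n'$, and both lie in $[R/(2n'),1/2]$. Its conditional KL divergence is thus at most
$$\frac{(p-p')^2}{p'(1-p')}\le\frac{32a^2}{R\bar n}.$$
By the chain rule, the total divergence is at most $64a^3/(R\bar n)\le1/8$. By Pinsker's inequality, every test errs with probability at least $3/8$.

Hence $4B/a\ge3/8$, which means $10RL+16\sqrt R\ge a/32$. Since $a=\Omega(R^{2/3})$, for $R\ge R_0$ we obtain $L\ge a/(640R)$. This is the stated bound. ∎

## C Extension to Overlapping Groups

Choose a basis of $\mathcal F$, and let $\phi_i\in\mathbb R^d$ list its values at candidate $i$. For a labelled multiset $v$, let $\Sigma_v$ be the sum of $\phi_j\phi_j^\top$ over its entries with label 1. Define $\mu(v)$ as $R^*$ was defined, but with the sum taken over $v$.

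By Cauchy–Schwarz, $\mu(v)=1/\max_i\phi_i^\top\Sigma_v^{-1}\phi_i$ if $\Sigma_v$ is invertible, and $\mu(v)=0$ otherwise. Because $\mathcal F$ contains the constants, $\mu(v)$ is at most the number of entries with label 1.

### C.1 Proof of Theorem 6.1

If $n<\eta^{-3}$, the condition on $R^*$ cannot hold, and we use the lottery. Otherwise, put
$$m=\lceil\eta n/3\rceil,\qquad M=2m,\qquad B=\lceil\eta^{-1/2}\rceil,\qquad\lambda=24B\eta .$$
For small $\eta_0$, we have $\varepsilon\le\eta$ and $\lambda\le1$.

**The rule.** Use the seed to convert $z$ into a sequence of $M$ draws. If $j$ entries of $z$ have been used so far, repeat a uniformly chosen one of them with probability $j/n$, and otherwise take the next entry. For $z=Z$, these draws are independent and uniform on the pool.

Give the first $m$ draws to $\mathcal A$, whose randomness is also part of the seed, and obtain $\hat\sigma$. Call the other $m$ draws $v$.

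Cut $\hat\sigma$ into $B$ consecutive blocks whose sizes differ by at most 1. Block $b$ contains a fraction $p_b\ge1/(2B)$ of the pool. Cut $(0,1)$ into corresponding intervals of lengths $p_b$. Let $e_i\in\mathbb R^B$ be the unit vector of the block of $i$.

When $\mu(v)>0$, let $\hat e_v(i)$ be the coordinatewise least-squares fit of $e$ from $\mathcal F$, computed over the entries of $v$ with label 1 and evaluated at $i$. Let $\bar e_v$ be the mean of $e$ over those entries. The coordinates of $\hat e_v(i)$ and of $\bar e_v$ each sum to 1. Set
$$\psi(v)=\max_i\|\hat e_v(i)-\bar e_v\|_\infty,\qquad w(v)=\mathrm{clip}\big(\eta^2\mu(v)-1\big)\cdot\mathrm{clip}\big(4-\psi(v)/\eta\big).$$
If $\mu(v)=0$, put $w(v)=0$. Any product with a zero value of $w$ is taken to be zero.

To place candidate $i$, let $v^+$ be $v$ with one more entry, namely $i$ with label 1. Choose a block according to
$$q(i)=(1-\lambda)\,w(v^+)\big(e_i-\hat e_{v^+}(i)\big)+(1-\lambda)\,w(v)\,\bar e_v+\big(1-(1-\lambda)w(v)\big)\,p, \tag{8}$$
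and output a uniform point of its interval.

**The rule is well defined.** We claim that
$$|w(v^+)-w(v)|\le7\eta,\qquad\|w(v^+)\hat e_{v^+}(i)-w(v)\bar e_v\|_\infty\le12\eta. \tag{9}$$
This is trivial if both weights vanish, so suppose that one is positive. Since $\mu(v)\le\mu(v^+)\le\mu(v)+1$, we have $\mu(v)\ge\eta^{-2}/2$. Also, one of $\psi(v)$ and $\psi(v^+)$ is at most $4\eta\le1$.

The normal equations give, for every candidate $l$,
$$\hat e_{v^+}(l)-\hat e_v(l)=\phi_l^\top\Sigma_{v^+}^{-1}\phi_i\,\big(e_i-\hat e_v(i)\big)=\phi_l^\top\Sigma_v^{-1}\phi_i\,\big(e_i-\hat e_{v^+}(i)\big).$$
One of the two residuals has maximum norm at most 2. So each fitted value changes by at most $2/\mu(v)\le4\eta^2$. The mean $\bar e$ changes by at most $1/\mu(v)\le2\eta^2$. Hence $\psi$ changes by at most $6\eta^2$, and $w$ changes by at most $\eta^2+6\eta\le7\eta$.

The second expression in (9) is at most $w(v^+)\psi(v^+)+7\eta+2\eta^2\le12\eta$. This proves (9).

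The coordinates of $q(i)$ sum to 1. Since $\lambda p_b\ge12\eta$, (9) gives
$$q(i)\ge(1-\lambda)\,w(v^+)\,e_i\ge0 . \tag{10}$$

**The rule is fair.** Fix $r$ and condition on $\hat\sigma$, which is independent of $v$. Only the first term of (8) depends on $i$.

Let $I$ be an independent uniform candidate, and let $v'$ be $v$ together with $I$ and its true label. When $r_I=1$, this is the multiset $v^+$ for $I$. The $m+1$ entries of $v'$ are exchangeable, and $w$ and $\hat e$ are symmetric in them. Thus
$$\sum_{i\in g}r_i\,\mathbb E\big[w(v^+)(e_i-\hat e_{v^+}(i))\big]=\frac n{m+1}\,\mathbb E\Big[w(v')\sum_{j\in v'}r_j\mathbf 1\{j\in g\}\big(e_j-\hat e_{v'}(j)\big)\Big].$$
The inner sum is zero by the normal equations, because the indicator of $g$ lies in $\mathcal F$. This proves fairness.

**The load.** We have $\frac1n\sum_ie_i=p$. By (9),
$$\frac1n\sum_iq_b(i)\le p_b+7\eta p_b+12\eta\le p_b(1+7\eta+\lambda).$$
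Every density $A(\cdot\mid i,z)$ is at most $2B$. The rule therefore has load $\Lambda=1+7\eta+\lambda+2B\varepsilon=1+O(\sqrt\eta)$. Theorem 5.1 gives an exactly fair policy with $1-\theta=O(\sqrt\eta)$. It evaluates the rule polynomially many times in expectation.

**Effectiveness.** Assume the condition on $R^*$, and condition on a ranking $\hat\sigma$ with $\delta(\hat\sigma)\le\eta$. Each block indicator is a difference of two prefix indicators. Its fit over the pool therefore has range at most $2\eta$, where the *range* of a function is its maximum minus its minimum.

Apply Lemma C.1 below to the $B$ blocks. With probability at least $1-\eta$, we have $\mu(v)\ge2\eta^{-2}$, and every coordinate of $\hat e_v$ has range at most $3\eta$. Since $\bar e_v$ is an average of values of $\hat e_v$, this gives $\psi(v)\le3\eta$ and $w(v)=1$.

On this event, (9) and (10) show that the rule keeps each candidate in its own block with probability at least $(1-\lambda)(1-7\eta)$. For a member of $\hat\sigma_k$, that block corresponds to final positions no later than $M+k+\lceil n/B\rceil$, and hence no later than $k^+$. Summing (1) over these positions and over the relevant members of $g$ gives
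$$\mathbb E\,\mathrm{rec}_g(k^+)\ge(1-\varepsilon)\,\theta\,(1-\lambda)(1-7\eta)(1-\eta)\ \mathbb E\big[\mathrm{rec}_g^{\hat\sigma}(k)\mathbf 1\{\delta(\hat\sigma)\le\eta\}\big].$$
The leading factor is $1-O(\sqrt\eta)$. ∎

**Lemma C.1.** Suppose that $R^*>0$ and $0<\eta\le1$. Let $y\in\{0,1\}^n$, and let $f\in\mathcal F$ be its least-squares fit over the relevant candidates, with range $\alpha$. Let $v$ consist of $m\ge\eta n/3$ independent uniform draws, and let $f_v$ be the fit over its relevant entries. For an absolute constant $c>0$, with probability at least $1-(2d+1)e^{-c\eta^3R^*/d}$,
$$\mu(v)\ge\eta R^*/6\qquad\text{and}\qquad\max_i|f_v(i)-f(i)|\le\eta(1+\alpha)/8 .$$

*Proof.* We use two inequalities from [17].

- If independent positive semidefinite $d\times d$ matrices have norm at most $L$ and their sum has mean $\kappa I$, then the least eigenvalue of the sum is below $\kappa/2$ with probability at most $de^{-\kappa/(8L)}$.
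- If independent centered vectors in $\mathbb R^d$ have norm at most $L$ and their expected squared norms sum to at most $V$, then their sum has norm at least $t$ with probability at most $(d+1)e^{-t^2/(2V+2Lt/3)}$.

Choose the basis so that $\sum_ir_i\phi_i\phi_i^\top=I$. Then $\|\phi_i\|^2\le1/R^*$ for all $i$, and $\sum_ir_i\|\phi_i\|^2=d$.

By the first inequality, $\Sigma_v\succeq\frac m{2n}I$ except with probability $de^{-\eta R^*/24}$. This gives the bound on $\mu(v)$.

The mean of $f$ over the relevant candidates lies in $[0,1]$, so $|y_j-f(j)|\le1+\alpha$ for all $j$. Put
$$X=\sum_{j\in v}r_j\phi_j\,\frac{y_j-f(j)}{1+\alpha}.$$
Its terms are centered, by the normal equations for $f$. Apply the second inequality with $L=(R^*)^{-1/2}$, $V=dm/n$ and $t=\eta m\sqrt{R^*}/(16n)$. It shows that $\|X\|\le t$ except with probability $(d+1)e^{-\eta^3R^*/(3072d)}$.

When both events hold,
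$$|f_v(i)-f(i)|=(1+\alpha)\,|\phi_i^\top\Sigma_v^{-1}X|\le\frac{1+\alpha}{\sqrt{R^*}}\cdot\frac{2n}m\cdot t=\frac{\eta(1+\alpha)}8 .$$
∎

### C.2 Proof of Corollary 6.2

Let $\mathcal A$ keep each ranking in $\mathcal H$ whose prefix indicators all have sample fits of range at most $\eta/2$. Among those kept, it returns the one with the largest $c$-weighted recall on the sample. If none is kept, or if the fits are undefined, it returns an arbitrary ranking.

With probability at least $1-\eta$, Lemma C.1 holds for all $n|\mathcal H|$ prefixes. On this event:

- Every ranking with $\delta\le\eta/8$ is kept, because $\eta/8+\eta(1+\eta/8)/4\le\eta/2$.
- Every kept ranking has $\delta\le\eta$, because $\alpha-\eta(1+\alpha)/4\le\eta/2$ implies $\alpha\le\eta$.
- For a kept ranking, the sample recall and the true recall at each cutoff differ by at most $2\eta$. Indeed, they are averages of $f_v$ and of $f$, respectively, and $\alpha+\eta(1+\alpha)/8\le2\eta$.

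So $\hat\sigma$ has $\delta(\hat\sigma)\le\eta$, and its weighted recall is at least that of any competitor minus $4\eta$. Apply Theorem 6.1 with $g$ equal to the whole pool, and average over $k$ with weights $c_k$. ∎
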